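# A Square-Root Memory Law for Self-Healing Analytic Distributed Optimization on Dynamic Network Topologies

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much memory $N$ agents need to minimize a sum of convex costs on $\mathbb R^n$ exactly, from every initial state and with bounded states, while a connected undirected network keeps switching. For time-invariant, real-analytic, continuous-time dynamics the answer is $\Theta(n+\sqrt{nN})$ real variables per agent. The construction assumes a unique minimizer, and agents that know $N$, their own indices and a Lipschitz bound on the gradients. The lower bound covers all nonlinear analytic dynamics, and holds for quadratic costs and any dwell time. The square-root saving requires an internal state that keeps moving: analytic dynamics whose states converge need $\Theta(nN)$ variables. For even $N\ge6$, index-free analytic dynamics cannot solve the problem with any finite memory.**

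## I. Introduction

Mobile agents that optimize a collective cost must cope with neighbors that change and with stored variables that may be wrong. Droge and Egerstedt [1] proposed two proportional-integral (PI) laws for changing topologies. The first has no initialization requirement, but each agent stores an integrator for every other agent, for a total of $nN$ variables. The second is index-free and stores $2n$ variables, but its integrators must start with zero sum, and an error in that sum is never corrected. This raises the question of how much memory is needed to tolerate switching and arbitrary initial states together.

Existing methods with little memory fall into three groups. The first tolerates switching by preserving an invariant set at initialization, e.g. [2], [3]. The second tolerates arbitrary initial states, but its steady state depends on the graph, so that a switch starts a new transient, e.g. [4], [5], [6], [7]. The third uses vanishing gains [8] or discontinuous feedback [9]. In a digital model with synchronous rounds, Di Luna and Viglietta [10] obtain both properties by storing communication histories. Among analytic dynamics with bounded states, the evident solution is to have each agent track all $N$ gradients, which again takes about $nN$ variables.

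The contribution of this paper is to show that the least memory $d^*$ of such dynamics satisfies

$$\max\{n,\tfrac1{14}\sqrt{nN}\}\ \le\ d^*\ \le\ 7\sqrt{nN}+7n+5. \tag{1}$$

Thus an agent need not remember something about every other agent, yet its memory must grow with the network. When $n\ge N$, recovery from arbitrary states costs only a constant factor in memory. To our knowledge, neither the upper bound nor the growth of the lower bound with $N$ was known. The closest limitations concern internal stability of linear methods that communicate one vector [6], [7], convergence time of smooth memoryless averaging [11], and memory for anonymous digital broadcast [12].

Several ideas are borrowed. Sending mixing coefficients along with mixed data, and viewing the data as a subspace, come from network coding [13], [14]. The lower bound uses cutting and pasting as in proof labeling [15], orbits of vector fields [16], and the sampling argument of Clarkson [17]. Its main difficulty is that the steady state need not be an equilibrium, so a single link may carry an arbitrarily complicated signal.

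Section II gives the model. Sections III and IV prove the two sides of (1), and Section V treats convergent and index-free dynamics. Section VI applies the bounds to formation control, and Section VII concludes.

## II. Background

### A. Problem Formulation

There are $N\ge2$ agents, and agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$.

**Assumption 1.** *Each $f_i$ is convex and has an $M$-Lipschitz gradient, where $M\ge1$ is known. The sum $f=\sum_if_i$ has a unique minimizer $x^*$.*

The lower bounds use only the costs

$$f_i(x)=\tfrac12|x-c_i|^2,\qquad c_i\in\mathbb R^n, \tag{2}$$

for which $x^*$ is the average $\bar c$ of the data $c=(c_1,\dots,c_N)$.

### B. Graph-based Model

The topology at time $t$ is an undirected graph with Laplacian $L(t)$ and neighbor sets $\mathcal N_i(t)$.

**Assumption 2.** *The graph is piecewise constant and always connected. Consecutive switches are at least $\tau>0$ apart.*

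Write $\Delta y_i=\sum_{j\in\mathcal N_i}(y_j-y_i)$, and let $\mathbf e_k$ denote a coordinate vector. There are finitely many connected graphs on $N$ nodes. Hence there is $\lambda\in(0,1)$ such that all of them satisfy

$$L\succeq\lambda I\ \text{ on }\mathbf 1^\perp,\qquad L+\mathbf e_k\mathbf e_k^T\succeq\lambda I\quad\text{for all }k. \tag{3}$$

A *law* gives agent $i$ a state $\xi_i$ in a second-countable real-analytic manifold $\mathcal X_i$, with dynamics and output

$$\dot\xi_i=F_{i,\mathcal N_i}\big((\xi_j,f_j)_{j\in\mathcal N_i\cup\{i\}}\big),\qquad x_i=h_i(\xi_i,f_i). \tag{4}$$

Its *memory* is $d=\max_i\dim\mathcal X_i$. An agent may read the indices, states and costs of its current neighbors, and the law may depend on $n$, $N$, $M$ and $\tau$. The law is *analytic* if, for the costs (2), the maps in (4) are real-analytic in the states and the data. This includes linear laws and laws with polynomial, trigonometric or $\tanh$ nonlinearities.

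**Definition 1.** *A law is self-healing if, under Assumptions 1 and 2 and from every initial state, the solution exists for all $t\ge0$, stays in a compact subset of $\prod_i\mathcal X_i$, and satisfies $x_i(t)\to x^*$ for all $i$.*

The term is taken from [7], although here the set of agents is fixed.

### C. PI Dynamics

The edge-indexed law of [1] is

$$\dot x_i=-k_G\nabla f_i(x_i)+k_P\Delta x_i-k_I'\sum_{j\in\mathcal N_i}\mu_i^j,$$

where $\dot\mu_i^j=k_I'(x_i-x_j)$ while $j\in\mathcal N_i$. Theorem 2 of [1] asserts that its state converges under switching, but this cannot hold in general. Let $N\ge3$ and cycle through all connected graphs. A limit must be a rest point for each of them. Comparing the complete graph with that graph minus one edge gives $\mu_i^j=0$, and hence $\nabla f_i(x^*)=0$ for every $i$.

The index-free law of [1] replaces the last term by $-\nu_i$, where $\dot\nu_i=-k_I\Delta x_i$. Convergence under switching is proved in [2, Proposition 4] for strongly convex costs with Lipschitz gradients and suitable gains. This law conserves $\sum_i\nu_i$, so it is not self-healing.

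## III. Self-Healing Distributed Optimization for Switching Topologies

**Theorem 1.** *There is an analytic self-healing law with memory at most $7\sqrt{nN}+7n+5$. It does not depend on $\tau$, and agent $i$ uses its cost only through $\nabla f_i(x_i)$. If $f$ is strongly convex, the outputs converge exponentially.*

The agents take turns transmitting over shared variables. Each turn leaves a residue that depends on the switching and contaminates later turns. To cancel it exactly, the data are arranged in a nearly square matrix. Mixing the rows acts on every column with the same coefficients, so an agent that knows one column and those coefficients can predict the residue in that column.

### A. A Row-Column Estimator

Let agent $i$ have a locally Lipschitz input $c_i(t)\in\mathbb R^n$, and set

$$p=\lceil\sqrt{N/n}\,\rceil,\qquad P=\lceil N/p\rceil\le\sqrt{nN}+1,\qquad Q=np\le\sqrt{nN}+n.$$

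Write $c_1^T,\dots,c_N^T$ into a matrix $C\in\mathbb R^{P\times Q}$, with $p$ inputs per row. Pad the last row with zeros, which are regarded as belonging to agent $N$. Let $o(r,s)$ be the owner of the entry $C[r,s]$, and let $r(i)$ be the row containing the entries of agent $i$. Assign each column $s$ to a keeper $k(s)$, with at most $\lceil Q/N\rceil$ columns per agent.

Agent $i$ holds an estimate $u_i\in\mathbb R^Q$ of row $r(i)$. The entries of $u_i$ that it owns are, by definition, the true entries of $C$. Agent $k(s)$ holds an estimate $v_s\in\mathbb R^P$ of column $s$. Every agent also holds relays $b_i\in\mathbb R^Q$, $b_i'\in\mathbb R^P$ and *pilots* $a_i\in\mathbb R^P$, $a_i'\in\mathbb R^Q$, which record the mixing coefficients.

With nonnegative gate signals $\alpha_k,\beta_s$ to be chosen below, rows are sent to the column keepers by

$$\begin{aligned}
\dot a_i&=\Delta a_i+\alpha_i(\mathbf e_{r(i)}-a_i),\\
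\dot b_i&=\Delta b_i+\alpha_i(u_i-b_i),\\
\dot v_s[r]&=\alpha_{o(r,s)}\big(b_{k(s)}[s]-a_{k(s)}^Tv_s\big).
\end{aligned} \tag{5}$$

Columns are sent back by

$$\begin{aligned}
\dot a_i'&=\Delta a_i'+\textstyle\sum_{s:k(s)=i}\beta_s(\mathbf e_s-a_i'),\\
\dot b_i'&=\Delta b_i'+\textstyle\sum_{s:k(s)=i}\beta_s(v_s-b_i'),\\
\dot u_i[s]&=\beta_s\big(b_i'[r(i)]-a_i'^Tu_i\big)\qquad\text{if }o(r(i),s)\ne i.
\end{aligned} \tag{6}$$

The column sums are distributed through $\sigma_i\in\mathbb R^Q$:

$$\dot\sigma_i[s]=\Delta\sigma_i[s]+1_{\{i=k(s)\}}\big(\mathbf 1^Tv_s-\sigma_i[s]\big). \tag{7}$$

Adding the $p$ consecutive length-$n$ segments of $\sigma_i$ gives agent $i$'s estimate $\hat g_i$ of $\sum_jc_j$.

Define the errors

$$\tilde u_i=u_i-C^T\mathbf e_{r(i)},\quad \tilde v_s=v_s-C\mathbf e_s,\quad \tilde b_i=b_i-C^Ta_i,\quad \tilde b_i'=b_i'-Ca_i',$$

and collect them in a vector $E_1$. Let $E$ consist of $E_1$ and the errors $\sigma_i-C^T\mathbf 1$. The cancellation is expressed by

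$$b_i[s]-a_i^Tv_s=\tilde b_i[s]-a_i^T\tilde v_s,\qquad b_i'[r(i)]-a_i'^Tu_i=\tilde b_i'[r(i)]-a_i'^T\tilde u_i.$$

Consequently, for any gates and graphs, $E_1$ obeys the same equations as $(u,v,b,b')$, with the owned entries of $\tilde u_i$ equal to zero and with an added forcing term. That term is at most a constant times $(1+|a|+|a'|)|\dot C|$.

### B. Convergence of the Estimator

**Lemma 1.** *The gates can be generated by analytic dynamics with two variables per agent so that the following holds. There are $\Gamma,\mu>0$, depending only on $n$ and $N$, such that every solution has bounded pilots and gate variables and, for some $t_0$ and all $t\ge t_0$,*

$$|E(t)|\le\Gamma e^{-\mu(t-t_0)}|E(t_0)|+\Gamma\int_{t_0}^te^{-\mu(t-t')}|\dot C(t')|\,dt'. \tag{8}$$

*Proof:* *Ideal gates.* Divide a period into $N+Q$ slots of length $T$. Let $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_Q$, in this order, equal one in their own slot and zero otherwise. Suppose that all pilot entries start in $[-2,2]$. By the maximum principle they remain there for any nonnegative gates.

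Consider the unforced equation for $E_1$ during one slot, with initial value $E_1^0$ and with $t$ measured from the start of the slot. The constants in $O(\cdot)$ do not depend on $T$ or on the switching.

In the slot of agent $k$, $\tilde u$ is constant and $\tilde b'$ follows a nonexpansive consensus flow. By (3),

$$a_i=\mathbf e_{r(k)}+O(e^{-\lambda t}),\qquad \tilde b_i=\tilde u_k+O(e^{-\lambda t})|E_1^0|.$$

An entry $\tilde v_s[r]$ moves only if $k$ owns it. In that case $r=r(k)$ and $\tilde u_k[s]=0$, and the other entries of $\tilde v_s$ are constant. Therefore

$$\dot{\tilde v}_s[r]=-\big(1+O(e^{-\lambda t})\big)\tilde v_s[r]+O(e^{-\lambda t})|E_1^0|.$$

Since $\lambda<1$, this entry ends the slot with size $O(e^{-\lambda T})|E_1^0|$.

In the slot of column $s$, $\tilde v$ is constant and $\tilde b$ follows a consensus flow. The same calculation shows that, up to $O(e^{-\lambda T})|E_1^0|$, each $\tilde b_i'$ is replaced by $\tilde v_s$ and each entry $\tilde u_i[s]$ not owned by $i$ is replaced by $\tilde v_s[r(i)]$. The other entries of $\tilde u$ do not move.

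Thus the transition matrix of each slot is within $O(e^{-\lambda T})$ of a uniformly bounded replacement map. The product of these maps over two periods is zero. Indeed, the first $N$ slots set $\tilde v=0$, the next $Q$ set $\tilde u=0$ and $\tilde b'=0$, and the next one sets $\tilde b=0$.

Fix $T$ so that the true two-period transition matrix has norm at most $1/4$, and so that $e^{-\lambda T}\le1/4$. By (3), the homogeneous pilot equations then also have a two-period transition matrix of norm at most $1/4$.

*Approximate gates.* Let each occurrence of a gate be replaced by a signal with values in $[0,2]$ that is within $\eta$ of the ideal gate in $L^1$ over the two periods. All coefficients are uniformly bounded. By Gronwall's inequality, the pilots change by $O_T(\eta)$. A second application shows that the transition matrix of $E_1$ changes by $O_T(\eta)$, as does that of the homogeneous pilot equations. These bounds are uniform in the switching. Fix $\eta$ so that both matrices have norm at most $1/2$.

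*Generating the gates.* Agent 1 holds an angle $\theta$ on the circle, with $\dot\theta=\omega=2\pi/((N+Q)T)$, and sets $w_1=e^{\mathrm i\theta}$. Every other agent holds $w_i\in\mathbb C$, with

$$\dot w_i=\mathrm i\omega w_i+\Delta w_i.$$

By (3), $w_i-w_1\to0$ exponentially. For each slot, take a Fejér mean of its indicator as a function of $\theta$. This is a real polynomial $\phi$ in $(\cos\theta,\sin\theta)$ with values in $[0,1]$ on the circle. For sufficiently high degree, $\phi^2$ is within $\eta/2$ of the ideal gate in $L^1$ over two periods. Agent $i$ uses $\phi(\operatorname{Re}w_i,\operatorname{Im}w_i)^2$ for that gate. These gates are always nonnegative and eventually meet the requirements of the preceding step.

The pilots are the sum of a solution starting at zero, whose entries lie in $[0,1]$, and a homogeneous solution, which tends to zero. Their entries therefore eventually lie in $[-2,2]$. From then on, variation of constants gives (8) for $E_1$. By (3), the error in (7) is a uniformly exponentially stable system driven by $\tilde v$ and $\dot C$. This gives (8) for $E$, after decreasing $\mu$. ■

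### C. Convergence to the Optimum

*Proof of Theorem 1:* Close the loop with

$$c_i=\nabla f_i(x_i),\qquad \dot x_i=\Delta x_i-\epsilon\hat g_i. \tag{9}$$

The resulting law is analytic. Since $pP\le2N$, the columns kept by one agent occupy at most $P+2n$ variables. The memory is therefore at most

$$n+2+4Q+2P+(P+2n)\le7\sqrt{nN}+7n+5.$$

The gates and pilots are bounded independently of the other variables, whose equations have linear growth. Hence solutions exist for all time.

Let $\bar x$ be the average of the $x_i$, let $x_\perp=(x_i-\bar x)_i$, and put $\gamma=\nabla f(\bar x)$. Write $\hat g_i=\gamma+\rho_i$. Below, $\Gamma$ denotes constants depending only on $n,N,M$, while $\Gamma_0$ may depend on the solution but not on $t$. We have

$$|\rho|\le\Gamma(|E|+|x_\perp|),\qquad |\dot C|\le\Gamma(|x_\perp|+\epsilon|\gamma|+\epsilon|\rho|).$$

For $0\le\kappa\le\min\{\lambda,\mu\}$, define $\|y\|^2=\int_{t_0}^te^{\kappa t'}|y(t')|^2dt'$. Young's convolution inequality, (3) and (8) give

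$$\|x_\perp\|\le\Gamma_0+\Gamma\epsilon\|\rho\|,\qquad \|E\|\le\Gamma_0+\Gamma\big(\|x_\perp\|+\epsilon\|\gamma\|+\epsilon\|\rho\|\big).$$

For small enough $\epsilon=\epsilon(n,N,M)$, it follows that $\|\rho\|^2\le\Gamma_0+\frac12\|\gamma\|^2$. The function $V=f(\bar x)-f(x^*)$ satisfies $\dot V\le-\frac\epsilon2(|\gamma|^2-|\rho|^2)$, so

$$e^{\kappa t}V(t)+\frac\epsilon4\|\gamma\|^2\le\Gamma_0+\kappa\int_{t_0}^te^{\kappa t'}V(t')\,dt'. \tag{10}$$

Take $\kappa=0$. Then $V$ is bounded. A convex function with a unique minimizer has compact sublevel sets, so $\bar x$ is bounded. Moreover, $\gamma$, $\rho$, $\dot C$ and $\dot\gamma$ are square integrable, which implies that $\gamma$, $x_\perp$ and $E$ tend to zero. Hence $x_i\to x^*$ and the whole state is bounded.

If $f$ is $m_f$-strongly convex, then $V\le|\gamma|^2/(2m_f)$. For $0<\kappa\le\min\{\lambda,\mu,\epsilon m_f/4\}$, inequality (10) bounds $e^{\kappa t}V$ and $\|\gamma\|$. It therefore also bounds $\|\rho\|$ and $e^{\kappa t/2}|x_\perp|$, which gives exponential convergence. ■

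## IV. The Memory Required for Switching Topologies

**Theorem 2.** *For every $\tau>0$, every analytic self-healing law has memory $d\ge\max\{n,\sqrt{nN}/14\}$. This holds even if the law is only required to work for the costs (2).*

The proof finds a link whose two ends each move on a surface determined by the states of $O(d)$ agents. Two networks that agree on those $O(d^2)$ numbers can be joined at that link without either side noticing. Self-healing then forces those numbers to determine a constant fraction of the data.

Let $\zeta_i=(\xi_i,c_i)$ and $\mathcal M=\prod_i(\mathcal X_i\times\mathbb R^n)$. Every nonempty neighbor set occurs in some connected graph. Hence every graph $G$ without isolated nodes defines, through (4), an analytic vector field $X_G$ on $\mathcal M$ that leaves $c$ constant. Let $\mathfrak L$ be the real Lie algebra generated by the fields of the *connected* graphs.

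### A. Locked States

Let $\varphi=(h_i-\bar c)_i$ be the output error. Let $\mathcal A$ be the linear span of the components of all Lie derivatives $X_{G_1}\cdots X_{G_k}\varphi$, where $k\ge0$ and the graphs are connected. The common zero set $Z$ of $\mathcal A$ will be called the set of *locked states*.

**Lemma 2.** *For every $c$ there is a locked state with data $c$. The set $Z$ is invariant under the local flow of every field in $\mathfrak L$.*

*Proof:* Enumerate the nonempty finite schedules of connected graphs with rational durations at least $\tau$, and let $\Theta_1,\Theta_2,\dots$ be their flow maps. The function

$$J(\zeta)=\max_k2^{-k}\min\{1,|\varphi(\Theta_k\zeta)|\}$$

is continuous. Start from any $\zeta^{(0)}$ with data $c$, and obtain $\zeta^{(l+1)}$ from $\zeta^{(l)}$ by a schedule attaining the maximum. The concatenation satisfies Assumption 2, so $J(\zeta^{(l)})\le|\varphi(\zeta^{(l+1)})|\to0$. By compactness there is an accumulation point $\zeta$, and $J(\zeta)=0$.

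For connected $G_1,\dots,G_k$, the function $\varphi(e^{t_kX_{G_k}}\cdots e^{t_1X_{G_1}}\zeta)$ is analytic near $[0,\infty)^k$. It vanishes on $[\tau,\infty)^k$ by continuity, and therefore also near the origin. Differentiating there shows that $\zeta\in Z$.

Every $Y\in\mathfrak L$ maps $\mathcal A$ into itself. For $\psi\in\mathcal A$ and $\zeta\in Z$, all derivatives of the analytic function $t\mapsto\psi(e^{tY}\zeta)$ thus vanish at zero. This proves invariance. ■

Fix $c_1$ and vary the other data. Lemma 2 shows that $h_1(\cdot,c_1)$ maps $\mathcal X_1$ onto $\mathbb R^n$, so $d\ge n$ by Sard's theorem.

**Lemma 3.** *Let $Z'$ be the common zero set of a family of analytic functions on an open subset of $\mathcal M$. If $c(Z')$ is not Lebesgue-null, then $Z'$ contains an analytic submanifold on which $c$ is a submersion. For $Z'=Z$, there is such a submanifold $\Sigma$ to which all fields in $\mathfrak L$ are tangent.*

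*Proof:* Among connected analytic submanifolds $S$ of the open set for which $c(Z'\cap S)$ is not null, take one of least dimension. Suppose that a defining function $\psi$ does not vanish identically on $S$. Each of its zeros then has finite order. In countably many charts of $S$, these zeros are covered by the hypersurfaces $\{\partial^\alpha\psi=0,\ d\partial^\alpha\psi\ne0\}$. A component of one of them contradicts minimality. Hence $S\subseteq Z'$, and by Sard's theorem $c$ is a submersion on a nonempty open part of $S$.

For $Z$, take such a submanifold $\Sigma$ of greatest dimension. If some $Y\in\mathfrak L$ were not tangent to it at some point, flowing a small piece of $\Sigma$ along $Y$ would give a larger one, by Lemma 2. ■

### B. Motion of a Single Block

Split the agents into $m=\lfloor N/2\rfloor$ *blocks*, each a fixed path on two agents, or on three for one block if $N$ is odd. Put $D=3d$. If $m<4D+2$, then $nN\le3nm\le39d^2$ and Theorem 2 holds. We therefore assume $m\ge4D+2$. For the rest of this section, the subscripts $i,j,k,l$ refer to blocks.

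Let $G_0$ be the disjoint union of the blocks, with field $X_0$. The link $kl$ joins the last agent of block $k$ to the first agent of block $l$. Put $X_{kl}=X_{G_0+kl}-X_0$. An ordering of the blocks defines a path through all agents. Its links have disjoint endpoints, so its field is

$$X_0+\sum_{kl\text{ consecutive}}X_{kl}. \tag{11}$$

Closing the path into a cycle adds one more such term. Thus every $X_{kl}$ is the difference of the fields of a cycle and a path. It follows that $X_{kl}\in\mathfrak L$, and then $X_0\in\mathfrak L$.

For a set $S$ of blocks, let $\mathfrak L(S)\subseteq\mathfrak L$ be generated by the fields $\operatorname{ad}_{X_0}^qX_{kl}$, with $q\ge0$ and distinct $k,l\in S$. Since $X_0$ acts on each block separately, fields in $\mathfrak L(S)$ move only the blocks in $S$ and depend only on those blocks. For $i\in S$, define

$$\delta_i(S)=\dim\{\text{block-}i\text{ component of }Y(\zeta):Y\in\mathfrak L(S)\}\le D.$$

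These finitely many ranks, and the ranks of the $\mathfrak L(S)$ themselves, are bounded and lower semicontinuous in $\zeta$. Shrink $\Sigma$ so that they are all constant on it, and fix $\zeta^0\in\Sigma$.

The next lemma describes, as the graph of a function $g$, the surface on which a set $H$ of blocks can move block $i$.

**Lemma 4.** *Let $i\in H$ and $\delta=\delta_i(H)$. There are local coordinates $(y,z)$ on block $i$ with $y\in\mathbb R^\delta$, fields $Y_1,\dots,Y_\delta\in\mathfrak L(H)$, a neighborhood $U$ of $\zeta^0$, a ball $O\supseteq y(U)$, and an analytic map $g$ on $U\times O$ such that:*

*(a) The matrix $[Y_1y,\dots,Y_\delta y]$ is invertible on $U$.*

*(b) $g(\zeta,\bar y)$ depends on $\zeta$ only through $\zeta_H$, and $z(\zeta)=g(\zeta,y(\zeta))$.*

*(c) Suppose that $S\cap H=\emptyset$, or that $S\supseteq H$ and $\delta_i(S)=\delta$. Then every $Y\in\mathfrak L(S)$ conserves $g$, meaning that $Yg(\cdot,\bar y)=0$ on $\Sigma\cap U$ for all $\bar y\in O$.*

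*Proof:* Choose fields whose block-$i$ components are independent at $\zeta^0$, and then choose coordinates satisfying (a). Let $\Psi_s=e^{s_1Y_1}\circ\cdots\circ e^{s_\delta Y_\delta}$. By the implicit function theorem, the equation $y(\Psi_s\zeta)=\bar y$ has a local analytic solution $s(\zeta,\bar y)$, with $s(\zeta,y(\zeta))=0$. Setting $g(\zeta,\bar y)=z(\Psi_{s(\zeta,\bar y)}\zeta)$ gives (b), and hence the first case of (c).

In the second case, the Frobenius theorem gives an integral manifold $\Lambda\subseteq\Sigma$ of $\mathfrak L(S)$ through any $\zeta\in\Sigma\cap U$. Near $\zeta$, both $(y,z)$ and $y$ have rank $\delta$ on $\Lambda$. So $z=\psi(y)$ on $\Lambda$ near $\zeta$, for some function $\psi$. For $\zeta'\in\Lambda$ near $\zeta$ and $\bar y$ near $y(\zeta)$, the point $\Psi_{s(\zeta',\bar y)}\zeta'$ lies in this part of $\Lambda$. Hence $g(\zeta',\bar y)=\psi(\bar y)$, which does not depend on $\zeta'$. It follows that $Yg(\zeta,\bar y)=0$ for $\bar y$ near $y(\zeta)$, and then for all $\bar y\in O$ by analyticity. ■

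**Lemma 5.** *There are disjoint sets $A,B$ of $2D+1$ blocks each, and sets $H,H'$ of at most $D+1$ blocks each, with $i\in H\subset A$, $j\in H'\subset B$ and*

$$\delta_i(H)=\delta_i(A\cup\{j\}),\qquad \delta_j(H')=\delta_j(B\cup\{i\}). \tag{12}$$

*Proof:* We first show that every $S\ni i$ has a *basis*, meaning a subset $H\ni i$ with $|H|\le D+1$ and $\delta_i(H)=\delta_i(S)$. Start with $\{i\}$ and add single blocks of $S$ as long as one of them increases $\delta_i$. There are at most $D$ additions. Apply Lemma 4 to the final set $H$.

Each pair of blocks in $S$ either avoids $H$ or lies in $H\cup\{k\}$ for some $k\in S$. By (c), all generators of $\mathfrak L(S)$ conserve $g$. They are tangent to $\Sigma$, so their brackets conserve $g$ too. Differentiating (b) gives $Yz=\partial_{\bar y}g\cdot Yy$ for all $Y\in\mathfrak L(S)$. Hence $\delta_i(S)=\delta_i(H)$.

Fix one basis for each pair $(i,S)$. Choose disjoint $A,B$ of the stated size, with $i\in A$ and $j\in B$, uniformly at random. Given $i$ and $S=A\cup\{j\}$, the block $j$ is uniform among the $2D+1$ members of $S\setminus\{i\}$. It belongs to the basis of $(i,S)$ with probability at most $D/(2D+1)<1/2$. The same holds with the roles of $i$ and $j$ exchanged. Some choice avoids both events, and its two bases serve as $H$ and $H'$. ■

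### C. Joining Two Networks

*Proof of Theorem 2:* Take the sets of Lemma 5. Apply Lemma 4 to $(i,H)$ and to $(j,H')$ on a common neighborhood $U$, marking the second set of objects with primes. Choose blocks $a\in A\setminus H$ and $b\in B\setminus H'$. Call the blocks outside $H\cup H'\cup\{a,b\}$ *free*. There are at least $m-2D-4$ of them.

Divide the free blocks arbitrarily between the two ends of the path

$$\underbrace{\text{free blocks},\ a,\ H\setminus\{i\},\ i}_{\mathsf L},\quad\underbrace{j,\ H'\setminus\{j\},\ b,\ \text{free blocks}}_{\mathsf R}.$$

Each link either avoids $H$ or lies within $A\cup\{j\}$. Likewise, it either avoids $H'$ or lies within $B\cup\{i\}$.

Write the field (11) of this path as $X_0+W$. Let $\Phi^t$ be the local flow of $X_0$, and define

$$W^t=(\Phi^t)^*W=\sum_{q\ge0}\frac{t^q}{q!}\operatorname{ad}_{X_0}^qW.$$

After shrinking $U$, the series converges on $U$ for small $t$, for each of the finitely many paths. By (12) and Lemma 4(c), $W^t$ is tangent to $\Sigma$ and conserves both $g$ and $g'$. The same is true of all $Y_q$ and $Y_q'$. Since $\Phi^t$ acts blockwise, the $\mathsf L$-components of $W^t$ depend only on $\mathsf L\cup\{j\}$, and its $\mathsf R$-components depend only on $\mathsf R\cup\{i\}$.

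Let $\zeta,\tilde\zeta\in\Sigma\cap U$ agree on $H\cup H'$, and let their data be $c,\tilde c$. Consider

$$\begin{aligned}
\dot\eta&=W^t(\eta)+\textstyle\sum_qu_q'Y_q'(\eta),&\eta(0)&=\zeta,\\
\dot{\tilde\eta}&=W^t(\tilde\eta)+\textstyle\sum_qu_qY_q(\tilde\eta),&\tilde\eta(0)&=\tilde\zeta,
\end{aligned}$$

with the scalar controls defined by

$$\begin{aligned}
\textstyle\sum_qu_q(Y_qy)(\tilde\eta)&=(W^ty)(\eta)-(W^ty)(\tilde\eta),\\
\textstyle\sum_qu_q'(Y_q'y')(\eta)&=(W^ty')(\tilde\eta)-(W^ty')(\eta).
\end{aligned}$$

By Lemma 4(a), this is an analytic differential equation on $(\Sigma\cap U)^2$, so it has a solution for a short time. The controls ensure that $y(\eta)=y(\tilde\eta)$ and $y'(\eta)=y'(\tilde\eta)$. Conservation of $g$ and Lemma 4(b) then give

$$z(\eta)=g(\zeta,y(\eta))=g(\tilde\zeta,y(\tilde\eta))=z(\tilde\eta).$$

Hence $\eta_i=\tilde\eta_i$, and in the same way $\eta_j=\tilde\eta_j$.

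The controls act only on the $\mathsf R$-part of $\eta$ and the $\mathsf L$-part of $\tilde\eta$. The joined curve $\hat\eta=(\eta_{\mathsf L},\tilde\eta_{\mathsf R})$ therefore satisfies $\dot{\hat\eta}=W^t(\hat\eta)$. So $\Phi^t\hat\eta(t)$ is a solution of the law on the fixed path, with data $(c_{\mathsf L},\tilde c_{\mathsf R})$.

Its $\mathsf L$-part equals that of $\Phi^t\eta(t)$, which is a locked state with data $c$. The outputs in $\mathsf L$ thus equal $\bar c$ for a short time. The solution on a fixed graph is analytic in $t$, so they equal $\bar c$ for all $t\ge0$. Self-healing requires them to tend to the average of the joined data. Therefore $c$ and $\tilde c$ have the same sum over $\mathsf R$.

Moving one free block from $\mathsf L$ to $\mathsf R$ shows that $c$ and $\tilde c$ have the same sum over that block. Thus the data sums of the free blocks are constant on the fibers of the projection $\pi:\zeta\mapsto\zeta_{H\cup H'}$ in $\Sigma\cap U$. At a point where $\pi$ has maximal rank, the constant rank theorem bounds the rank of these sums by that of $\pi$. Since $c$ is a submersion on $\Sigma$,

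$$n(m-2D-4)\le(2D+2)\cdot3(d+n).$$

With $D=3d$ and $1\le n\le d$, this gives $nm\le58d^2$. Hence $nN\le174d^2<(14d)^2$. ■

## V. Convergent and Index-free Dynamics

The relays in Section III keep moving after the outputs have converged, and the agents use their indices. The two laws of [1] were designed to come to rest, and the second to avoid indices. This section gives the cost of each requirement.

**Theorem 3.** *An analytic self-healing law whose state always converges has memory $d\ge n(N-2)/2$. Such a law exists with $d=n(N+1)$.*

*Proof:* Cycle periodically through all connected graphs. The limit is fixed by the flow of each graph, so for every $c$ there is a common zero of $\varphi$ and of the fields of all connected graphs.

Suppose that two such zeros, with data $c$ and $\tilde c$, agree at agents 1 and 2. For $k\ge3$, take a path through all agents that ends in $1,2,k$. Replace the state and datum of agent $k$ in the first zero by those in the second. Every agent sees what it would see in one of the two zeros, so the result is a rest point for this path. Agent 1 still outputs $\bar c$, which forces $c_k=\tilde c_k$.

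Thus $(\zeta_1,\zeta_2)$ determines $c$ on the set of common zeros. Apply Lemma 3 in a chart where this set has a non-null image under $c$. Comparing ranks as above gives $nN\le2(d+n)$.

For existence, give agent $i$ vectors $\sigma_i^1,\dots,\sigma_i^N\in\mathbb R^n$, with

$$\dot\sigma_i^k=\Delta\sigma_i^k+1_{\{i=k\}}(c_k-\sigma_i^k),\qquad \hat g_i=\sum_k\sigma_i^k.$$

By (3), the errors $\sigma_i^k-c_k$ satisfy (8). The proof of Theorem 1 applies to (9) with this estimator and shows that the whole state converges. ■

Call a law *index-free* if all agents share the same state space, output map and update rule, and the update depends on the neighbors only through the multiset of their states and costs. The agents may still know $N$.

**Theorem 4.** *If $N\ge6$ is even, no index-free analytic law is self-healing.*

*Proof:* Let $G$ consist of two disjoint cycles of length $N/2$. Let $e,e'$ be edges between the cycles with no common endpoint. Checking each agent's neighbor set gives

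$$X_G=X_{G+e}+X_{G+e'}-X_{G+e+e'}\in\mathfrak L.$$

Give the first cycle the datum $0$ and the second the datum $2v\ne0$, and take a locked state. By Lemma 2, all outputs remain equal to $v$ under the local flow of $X_G$.

Now use the covering argument of Angluin [18]. Wrap a cycle of length $N$ twice around the first cycle, copying states and data. Because the law is index-free, the copied trajectory is a solution on this connected graph. Its outputs equal $v$ for a short time, and hence forever by analyticity. All its data are zero, which contradicts self-healing. ■

## VI. Example: Formation Control

Consider the formation problem of [1] with fixed reference positions and no scaling penalty. Identify the plane with $\mathbb C$. Agent $i$ has a reference position $q_i$ and a nominal position $y_i$. The agents choose a translation $x^{(1)}\in\mathbb C$ and a combined rotation and scaling $x^{(2)}\in\mathbb C$, using the costs

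$$f_i(x)=\tfrac12\big|q_i-x^{(1)}-x^{(2)}y_i\big|^2.$$

Here $n=4$, and Assumption 1 holds with $M=1+\max_i|y_i|^2$ provided that two nominal positions differ. No individual cost is strongly convex, but the sum is. Theorem 1 therefore gives exponential convergence to the best formation from any state.

For $N=10^4$ we have $P=Q=200$, and the law stores at most $1{,}406$ variables per agent. The edge-indexed PI law stores $40{,}000$. By Theorem 3, an analytic law that is self-healing for all costs in Assumption 1 and comes to rest must store at least $19{,}996$.

## VII. Conclusion

For analytic continuous-time dynamics with bounded states, exact optimization from arbitrary initial states on switching connected networks takes $\Theta(n+\sqrt{nN})$ variables per agent. Both bounds reflect the fact that a surface in a $d$-dimensional state space, generated by $O(d)$ agents, can hold on the order of $d^2$ numbers. In the construction these surfaces are the subspaces $b=C^Ta$ and $b'=Ca'$, which are preserved by every topology.

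The lower bound relies on analyticity and continuous time, and no claim is made for merely smooth or discrete-time laws. The slot length and gain in the construction were not optimized. The best convergence rate attainable with square-root memory and bounded gains remains open.
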